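\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Is the winner least popular by some measure?]{Is the ranked-choice winner least popular by some measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a candidate \emph{weak} if some positional scoring rule puts them strictly last. We study weak candidates under impartial culture, with complete ballots, $m$ candidates, and a number of voters tending to infinity. We give an exact formula for their expected number, which grows like $m^{0.8898\ldots+o(1)}$. For large $m$, every method based on linear comparisons of head-to-head margins and first- and last-place totals elects a weak candidate with probability at least $m^{-0.111}$. This class includes plurality, the Borda count, and the standard margin-based Condorcet methods. Instant runoff voting does polynomially better than all of them: its probability lies between $m^{-0.31}$ and $m^{-0.23}$. We also treat social utility when $m^a$ voters have independent, identically distributed continuous utilities. As $m\to\infty$, the probability that every candidate has the lowest social utility on some increasing utility scale tends to $0$ if $a<27/4$ and to $1$ if $a>27/4$.
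\end{abstract}

\keywords{instant runoff voting, weak candidate, scoring rules, impartial culture, social utility}
\maketitle

\section{Introduction}

This article asks how often instant runoff voting (IRV) elects a candidate who is least popular by \emph{some} reasonable measure. The question comes from McCune and Wilson \cite{MW}. For three candidates, they studied how often IRV elects the Borda loser, the Bucklin loser, the candidate with the most last-place votes, and the candidate of minimal social utility. They stress that none of these definitions is authoritative, and they remark that without a Condorcet winner every candidate may well come last by one measure or another. They leave open what happens with more candidates, which methods best avoid weak winners, and how much depends on the measure of social utility.

We take up these questions without choosing a measure. A candidate is \emph{weak} if at least one positional scoring rule puts them strictly last, and \emph{utility-weak} if they have strictly the lowest social utility on at least one increasing utility scale. Ballots are sincere and complete throughout.

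Our first two results concern impartial culture (IC), with the number of voters sent to infinity before the number of candidates $m$. Theorem \ref{count} gives the exact probability that a given candidate is weak. It equals $1/2$ for three candidates and decays only like $m^{-0.1101\ldots+o(1)}$. Theorem \ref{main} compares voting methods. No method based on linear comparisons of head-to-head margins and first- and last-place totals improves on this exponent. At this level of precision, plurality, Borda, minimax, ranked pairs and their relatives avoid weak candidates no better than a lottery does. IRV has an exponent more than twice as large. Hence, for large $m$, its probability of electing a weak candidate is less than the \emph{square} of the probability for any of those methods.

Our third result concerns $V=m^{a+o(1)}$ voters with independent, identically distributed continuous utilities. Theorem \ref{utility} finds two thresholds as $m\to\infty$. The utility-weak candidates go from a vanishing fraction to almost the whole field at $a=2$, and to the entire field at $a=27/4$. Beyond the second threshold no method can avoid them, even if it knows the utilities.

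Three lines of earlier work are relevant. The first studies how outcomes depend on the scoring rule. Saari \cite{Saari} showed how many outcomes a single profile can produce. Gehrlein and Fishburn \cite{GF} and Saari and Tataru \cite{ST} computed IC probabilities for three candidates. Choosing weights to suit a given candidate is the idea behind \cite{CK}, and its complexity is studied in \cite{BRR}. We know of no earlier formula for general $m$ for the expected number of candidates who can be made to lose (or to win).

The second line evaluates methods against particular criteria. Recent examples concern the Condorcet loser \cite{DN}, non-utilitarian welfare \cite{AM}, and the manipulability of IRV under IC \cite{PDP}. The last of these also uses the Gaussian limit of the IRV tallies.

The third line supplies our tools. The use of intrinsic volumes of Weyl chambers to study random walks comes from \cite{KVZ}, the statistic in Appendix 2 was analyzed in \cite{GP}, and the coupling in Appendix 1 is of a kind standard for particle systems with selection \cite{DFPS}.

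Section \ref{prelims} gives definitions and an example, and Section \ref{models} describes the models and tools. Section \ref{results} contains the theorems, Section \ref{discussion} interprets them, and Section \ref{conclusion} lists open questions. The two longest arguments are in the appendices.

\section{Preliminaries}\label{prelims}

Each of $V$ voters ranks all $m$ candidates. IRV repeatedly removes the candidate who is the favorite, among those remaining, of the fewest voters. The last candidate left wins.

A \emph{scoring vector} is a vector $w$ with $w_1\ge\dots\ge w_m$. It awards $w_j$ points for each appearance in position $j$. A candidate is \textbf{weak} if some scoring vector gives them strictly fewer points than everyone else. Barring ties, this includes the plurality, Borda and Bucklin losers and the candidate with the most last-place votes.

\begin{example}
Consider the following profile with 30 voters.
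\begin{center}
\begin{tabular}{l|cccccc}
&6&1&7&1&11&4\\ \hline
1st&$A$&$A$&$B$&$B$&$C$&$C$\\
2nd&$B$&$C$&$A$&$C$&$A$&$B$\\
3rd&$C$&$B$&$C$&$A$&$B$&$A$
\end{tabular}
\end{center}
The scores of $A,B,C$ are $7,8,15$ under $(1,0,0)$, are $32,26,32$ under $(2,1,0)$, and are $25,18,17$ under $(1,1,0)$. Thus all three candidates are weak, including the IRV winner $C$.
\end{example}

A \textbf{summary rule} chooses a winner, or a lottery over winners, from the signs of finitely many fixed linear combinations of head-to-head margins, differences of first-place totals, and differences of last-place totals. Examples are plurality, antiplurality, top-two runoff, Borda, Copeland, minimax, ranked pairs, Schulze and Kemeny, with ties broken at random or in a fixed order. The uniform lottery is also a summary rule.

Finally, suppose voter $v$ has utility $U_{vc}$ for candidate $c$. We call $c$ \textbf{utility-weak} if some nondecreasing function $\varphi$ satisfies
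\[
\sum_v\varphi(U_{vc})<\sum_v\varphi(U_{vi})\qquad\text{for all }i\ne c.
\]
The same $\varphi$ is used for all voters. Since the inequalities are strict, $\varphi$ can be taken strictly increasing, so that it changes no ballot.

\section{Models and Tools}\label{models}

We write $\ell=\log m$, and $Z$ denotes a standard normal variable with distribution function $\Phi$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(m^{-q})$ for every fixed $q$. Our exponents come from the function
\[
J(a)=1+a-3(a/2)^{2/3}.
\]
It has $J(1/2)=0.3094\ldots$, $J(1)=0.1101\ldots$, $J(2)=0$ and $J(27/4)=1$.

\subsection{Description of the models}
Under \textbf{IC} the ballots are independent uniformly random rankings. In the \textbf{utility model} the $U_{vc}$ are independent with a common continuous distribution, which we may take to be uniform on $[0,1]$. The resulting ballots follow IC.

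Let $f$ be a function of one ballot. As $V\to\infty$, the sum of $f-\E f$ over the voters, divided by $\sqrt V$, converges in law to a Gaussian variable $W(f)$. The convergence is joint in $f$, and $W$ preserves covariances. Put
\[
G_{cj}=\sqrt{m-1}\;W(\mathbf 1\{c\text{ is in position }j\}).
\]
Then $\operatorname{Cov}(G_{cj},G_{ik})=(\delta_{ci}-1/m)(\delta_{jk}-1/m)$. So $G$ is obtained by centering the rows and columns of a standard Gaussian matrix $g$, whose row and column means we take to be independent of the election. We write $G_c$ and $g_c$ for the rows.

Let $H_N$ be the sum-zero subspace of $\R^N$, let $K_N$ be the cone of nonincreasing vectors in $H_N$, and let $K=K_m$. In the limit, $c$ is weak when some $w\in K$ has $\ip w{G_c}<\ip w{G_i}$ for all $i\ne c$. Replacing $G$ by $g$ does not change this event. Its boundary has probability zero by (F3) below. Each comparison made by IRV or by a summary rule is either identically zero or has a nondegenerate Gaussian limit. Hence the limiting probabilities we study exist and can be computed from $W$.

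\subsection{Facts about cones}
For a polyhedral cone $T$ put $\chi_T(h)=\max\{\ip wh:w\in T,\ |w|\le1\}$. This is the length of the projection of $h$ onto $T$. For standard Gaussian $h$, let $\nu_T$ be the dimension of the face whose relative interior contains that projection. Let $T^\circ$ be the polar cone, and let $K_N^+=\{w_1\ge\dots\ge w_N\ge0\}$. We use three known facts.

\smallskip\noindent\textbf{(F1)} For $s>0$, $\E\exp\bigl((1-s^{-2})\chi_T(h)^2/2\bigr)=\E s^{\nu_T}$ \cite[Section 3]{AL}.

\smallskip\noindent\textbf{(F2)} By \cite{KVZ},
\[
\E s^{\nu_{K_N}}=\prod_{j=2}^N\frac{s+j-1}{j},\qquad
\E s^{\nu_{K_N^+}}=\prod_{j=1}^N\frac{s+2j-1}{2j}.
\]
For fixed $s>0$ these are of order $N^{s-1}$ and $N^{(s-1)/2}$.

\smallskip\noindent\textbf{(F3)} Let $T\subsetneq\R^n$ and $C\subsetneq\R^d$ be polyhedral cones with nonempty interior, where $n\ge d$. Let $A$ be a standard Gaussian $d\times n$ matrix. With $\nu_T$ and $\nu_{C^\circ}$ independent,
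\[
\Prob(AT\cap C\ne\{0\})=\Prob(AT\cap\operatorname{int}C\ne\emptyset)=2\Prob(\nu_T-\nu_{C^\circ}\in\{1,3,5,\dots\}).
\]
To obtain this form, put $\alpha_j(T)=2\Prob(\nu_T-j\in\{1,3,\dots\})$. By the kinematic formula \cite{AL,SW}, a uniformly rotated cone $T'$ that is not a subspace meets $C$ nontrivially with probability $\E\alpha_{\nu_{C^\circ}}(T')$, and merely touches it with probability zero. The law of $AT$ is rotation invariant. By \cite[Theorems 3.1 and 3.5]{GKZ}, $\Prob(AT=\R^d)=\alpha_d(T)$ and $\E\alpha_j(AT)=\alpha_j(T)$ for $j<d$, where $\alpha_j(\R^d)$ is read as $1$. Averaging over $A$ gives (F3).

\begin{lemma}\label{tails}
Let $a>0$. Suppose $X_m\ge0$ satisfies $\E\exp((1-s^{-2})X_m)=m^{a(s-1)+o(1)}$ for every $s>0$. Put $J(a,x)=a+x-3(a^2x/4)^{1/3}$, so that $J(a,1)=J(a)$. Then $\Prob(X_m\ge x\ell)=m^{-J(a,x)+o(1)}$ for $x>a/2$, and $\Prob(X_m\le x\ell)=m^{-J(a,x)+o(1)}$ for $0<x<a/2$.
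\end{lemma}

\begin{proof}
The limit of $\ell^{-1}\log\E e^{tX_m}$ is $a((1-t)^{-1/2}-1)$ for $t<1$, and is infinite for $t\ge1$. This function is essentially smooth, with Legendre transform $J(a,\cdot)$. Apply the G\"artner--Ellis theorem.
\end{proof}

\begin{lemma}\label{level}
Fix $\varepsilon\in(0,1)$. W.o.p., every unit vector $w\in K$ satisfies $\min_c\ip w{G_c}\le-(1-\varepsilon)\sqrt{2\ell}$.
\end{lemma}

\begin{proof}
Let $x=(1-\varepsilon)\sqrt{2\ell}+2$. Let $w$ range over unit vectors in $K$, and $y$ over nonnegative unit vectors. Gordon's min--max inequality, in the form of \cite{TOH}, states that for independent standard Gaussian vectors $h,h'$,
\[
\Prob\Bigl(\min_w\max_y\ip y{gw-x\mathbf 1}<1\Bigr)\le2\Prob\Bigl(\max_y\ip y{h-x\mathbf 1}+\min_w\ip w{h'}\le1\Bigr).
\]
W.o.p.\ at least $\ell^3$ coordinates of $h$ exceed $x+1$, so the maximum on the right is at least $\ell^{3/2}$. By (F1) and (F2), the minimum on the right is at least $-\ell$ w.o.p. Hence w.o.p.\ every $w$ has $\max_c\ip w{g_c}>x$. Now replace $g$ by $-g$, and note that the average row of $g$ has length at most $2$ w.o.p.
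\end{proof}

\section{Analytical Results}\label{results}

\subsection{How many candidates are weak?}
Let $c(m,j)$ be the number of permutations of $m$ objects with $j$ cycles. Let $\beta_k$ be the solid angle at a vertex of the regular $k$-simplex, as a fraction of the full angle. Thus $\beta_0=1$, $\beta_1=1/2$ and $\beta_2=1/6$. Put
\[
\rho_k=\binom{m-1}{k}\beta_k\;\E\,\Phi\bigl(Z/\sqrt{k+1}\bigr)^{m-k-1}.
\]

\begin{theorem}\label{count}
Under IC with $m\ge2$ candidates, the limiting probability (as $V\to\infty$) that a given candidate is weak is
\[
p_m=\frac2{m!}\sum_{\substack{0\le k<j\le m-1\\ j-k\text{ odd}}}c(m,j+1)\,\rho_k.
\]
As $m\to\infty$ we have $p_m=m^{-J(1)+o(1)}$, and the number of weak candidates is $m^{1-J(1)+o(1)}$ with limiting probability tending to $1$.
\end{theorem}

For example, $p_3=1/2$, $p_4\approx0.4989$ and $p_5\approx0.4972$. By reversing all ballots, the theorem also counts the candidates who win under some scoring rule.

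\begin{proof}
Let $C=\{x\in H_m:x_1\le x_i\text{ for all }i\}$. The matrix $G$ acts on $H_m$ as a standard Gaussian map, and candidate 1 is weak exactly when $GK$ meets the interior of $C$. A face of $C$ of codimension $k$ is given by $k$ equations $x_i=x_1$. Its solid angle is the probability that $m-k-1$ independent normals all exceed the mean of $k+1$ others. Its normal cone is generated by $k$ vectors $e_1-e_i$ and has angle $\beta_k$. Therefore $\Prob(\nu_{C^\circ}=k)=\rho_k$. By (F2), $\Prob(\nu_K=j)=c(m,j+1)/m!$. The formula now follows from (F3).

Lemma \ref{tails} applies to $\chi_K^2/2$ with $a=1$. By Lemma \ref{level}, w.o.p.\ every weak $c$ has $\chi_K(-G_c)\ge(1-\varepsilon)\sqrt{2\ell}$. Since $G_c$ is $\sqrt{1-1/m}$ times a standard Gaussian vector in $H_m$, this gives $p_m\le m^{-J(1)+o(1)}$. Markov's inequality bounds the number of weak candidates from above.

The number of $c$ with $\chi_K(-g_c)\ge\sqrt{2\ell}$ is binomial with mean $m^{1-J(1)+o(1)}$. For such a $c$, the maximizing $w$ depends only on $g_c$. It puts $c$ strictly last except with conditional probability at most $m\Phi(-\sqrt{2\ell})=o(1)$. So, with probability tending to $1$, at least half of these candidates are weak.
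\end{proof}

\subsection{Comparison of IRV to other voting methods}
Let
\[
\kappa=1-\frac1{\sqrt2}-\frac19\,\E\Bigl(Z-\frac{\sqrt\pi}4\Bigr)_+^4=0.2313\ldots,
\]
and note that $\kappa>2J(1)=0.2202\ldots$.

\begin{theorem}\label{main}
Under IC, consider the limiting probability (as $V\to\infty$) that the winner is weak. As $m\to\infty$, this probability is
\begin{enumerate}
\item at least $m^{-J(1)-o(1)}$, uniformly over all summary rules;
\item at least $m^{-J(1/2)-o(1)}$ and at most $m^{-\kappa+o(1)}$ for IRV.
\end{enumerate}
\end{theorem}

Both lower bounds come from finding scoring vectors about which the method has almost no information.

\begin{lemma}\label{test}
Let $T$ be a polyhedral cone of scoring vectors such that $\chi_T^2/2$ satisfies the hypothesis of Lemma \ref{tails} with $a<2$. Let $g'$ be a standard Gaussian matrix independent of the winner $c$. Suppose that w.o.p.
\[
|\ip w{(G_i-G_{i'})-(g'_i-g'_{i'})}|\le|w|\qquad\text{for all $w\in T$ and all $i,i'$}.
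\]
Then $c$ is weak with probability at least $m^{-J(a)-o(1)}$.
\end{lemma}

\begin{proof}
With probability $m^{-J(a)+o(1)}$ there is a unit vector $w\in T$, determined by $g'_c$, with $\ip w{g'_c}\le-\sqrt{2\ell}-1$. With conditional probability $1-o(1)$, all other $i$ have $\ip w{g'_i}>-\sqrt{2\ell}$. The displayed bound then makes $c$ strictly last under $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $F\subset\R^m$ be spanned by $\mathbf 1$, the centered Borda vector, $e_1$ and $e_m$. Given that $c$ is in position $j$, it is above $i$ with probability $(m-j)/(m-1)$, which is affine in $j$. Any two other candidates are equally likely to appear in either order. So for $w\perp F$, the variable $\ip w{G_c}$ is uncorrelated with every margin. It is also uncorrelated with all first- and last-place totals. Hence the components in $F^\perp$ of the rows of $g$ are jointly independent of the winner.

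Obtain $g'$ by resampling the components in $F$ independently. Then $g'$ is independent of the winner. Each vector $(G_i-G_{i'})-(g'_i-g'_{i'})$ lies in $F$, and has length at most $\ell$ w.o.p.

Let $L=\lceil\ell^4\rceil$ and $N=\lfloor m/L^2\rfloor$. Mark off $N$ blocks of $L$ consecutive positions at each end of the ballot. Let $T$ consist of the scoring vectors that are constant on each block and zero elsewhere. A vector $w\in T$ has at most $2m/L$ nonzero entries, each of size at most $|w|/\sqrt L$. The four vectors spanning $F$, once normalized, are asymptotically orthonormal, and the first two have entries $O(m^{-1/2})$. So the projection of $w$ onto $F$ has length $O(|w|/\ell^2)$. Since $T$ is isometric to $K_N^+\times K_N^+$, Lemma \ref{test} applies with $a=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
We describe the IRV count in the limit and prove the lower bound here. The upper bound is in Appendix 1.

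\smallskip\noindent\textbf{Step 1: IRV as a system of Brownian particles.}
Let round $k$ be the round in which $k$ candidates remain. First fix an elimination order, whether or not IRV follows it, and let $S_k$ be the set remaining in round $k$. For $c\in S_k$ let $E_{k,c}$ be the event that a ballot arrives at $c$ in round $k$. For $k=m$ this means that $c$ is first. For $k<m$ it means that, within $S_{k+1}$, the candidate just removed is first and $c$ is second. The probability of $E_{k,c}$ is $v_m=1/m$ or $v_k=1/(k(k+1))$, respectively, so $\sum_{j\ge k}v_j=1/k$. Put
\[
\xi_{k,c}=W\Bigl(\mathbf 1_{E_{k,c}}-\frac1k\sum_{i\in S_k}\mathbf 1_{E_{k,i}}\Bigr),\qquad M_{k,c}=\sum_{j\ge k}\xi_{j,c},
\]
with $\xi_{k,c}=0$ for $c\notin S_k$.

Whatever its earlier path, a ballot transferred in round $k$ goes to a uniformly random member of $S_k$. So the vectors $\xi_k$ are uncorrelated, hence independent, with covariances $v_k(\delta_{ci}-1/k)$ on $S_k$. The tallies in round $k$ are the $M_{k,c}$ plus a common shift. Thus the event that IRV follows the fixed order as far as $S_k$ depends only on the $\xi_j$ with $j>k$.

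Summing over orders gives the following description of the actual count. Run $m$ independent Brownian motions $B_c$ from $0$, and remove the lowest survivor at each of the times $1/m,1/(m-1),\dots,1/2$. Then $\xi_{k,c}$ is the increment of $B_c$ over $[1/k-v_k,1/k]$ minus the average increment in $S_k$. In particular, for deterministic $a_k$, the Gaussian martingale bound gives
\begin{equation}\label{subg}
\Bigl|\sum_ka_k\xi_{k,c}\Bigr|\le\ell\Bigl(\sum_ka_k^2v_k\Bigr)^{1/2}\quad\text{w.o.p.}
\end{equation}
This holds both for a fixed order and for the actual one.

\smallskip\noindent\textbf{Step 2: What the count reveals about positions.}
For $w\in\R^m$ and distinct $c,i\in S_k$, put
\[
\gamma_k(w)=\E(w_{\mathrm{pos}(c)}\mid E_{k,c})-\E(w_{\mathrm{pos}(c)}\mid E_{k,i}).
\]
This does not depend on $c$, $i$ or the order. For a fixed order and any $c,i\in S_k$, the covariance of $W(w_{\mathrm{pos}(c)})$ with $\xi_{k,i}$ is $\gamma_k(w)v_k(\delta_{ci}-1/k)$. For $c\notin S_k$ it is zero by symmetry. So for any $k_0\ge2$, the conditional mean $\hat G$ of $G$ given $(\xi_k)_{k\ge k_0}$ satisfies
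\begin{equation}\label{reg}
\ip w{\hat G_c}=\sqrt{m-1}\sum_{k\ge k_0}\gamma_k(w)\,\xi_{k,c}.
\end{equation}
The residual $R=G-\hat G$ is independent of these $\xi_k$. Its law is therefore unchanged when we condition on IRV following the fixed order as far as $S_{k_0}$. For the actual count we define $\hat G$ and $R$ using the order that occurs.

Let $k<m$. Given $E_{k,c}$, the position of $c$ is the second smallest of $k+1$ random positions. It equals a given $j>m/2$ with probability at most $(k+1)k2^{1-k}/m\le 3/m$. Given $E_{k,i}$ with $i\ne c$, it is a random one of the $k-1$ largest, and equals any given $j$ with probability at most $(k+1)/((k-1)m)$. Thus
\begin{equation}\label{three}
\begin{aligned}
\Prob(\mathrm{pos}(c)=j\mid E_{k,c})&\le3/m\quad\text{for }j>m/2,\\
\Prob(\mathrm{pos}(c)=j\mid E_{k,i})&\le3/m\quad\text{for all }j.
\end{aligned}
\end{equation}
These bounds also hold for $k=m$.

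\smallskip\noindent\textbf{Step 3: The lower bound.}
Take $k_0=2$. Given the actual order, draw $\hat G'$ independently from the unconditioned law of $\hat G$ for that order. Then $R+\hat G'$ has the law of $G$ and is independent of the order. Adding independent row and column means turns it into a standard Gaussian matrix $g'$ independent of the winner.

By \eqref{subg}--\eqref{three}, w.o.p.\ all entries of $(G_i-G_{i'})-(g_i'-g_{i'}')$ in positions $j>m/2$ are $O(\ell/\sqrt m)$. Let $T$ be the cone of scoring vectors supported on the last $N=\lfloor m/\ell^3\rfloor$ positions. It is isometric to $K_N^+$, so Lemma \ref{test} applies with $a=1/2$.
\end{proof}

\subsection{Social utility}
In the utility model the electorate is finite and grows with $m$.

\begin{theorem}\label{utility}
In the utility model, fix $a>0$ and let $V=m^{a+o(1)}$. With probability tending to $1$ as $m\to\infty$:
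\begin{enumerate}
\item if $a\le2$, the number of utility-weak candidates is $m^{1-J(a)+o(1)}$;
\item if $2\le a<27/4$, the number of candidates who are not utility-weak is $m^{1-J(a)+o(1)}$;
\item if $a>27/4$, every candidate is utility-weak.
\end{enumerate}
\end{theorem}

The exponent $1-J(a)$ lies strictly between $0$ and $1$ for $0<a<27/4$, except at $a=2$, where it equals $1$. The proof is in Appendix 2.

\section{Discussion}\label{discussion}

\subsection{Why does IRV do better?}
The proofs suggest the following picture. To come last, a candidate must score about $\sqrt{2\log m}$ standard deviations below average. A hostile scoring vector gets there by combining small deficits at many scales: in the top $1,2,4,\dots$ positions, and likewise at the bottom. A summary rule sees almost none of these scales, so its winner is about as exposed as a random candidate.

Round $k$ of IRV, on the other hand, mostly counts appearances in roughly the top $m/k$ positions. A candidate who survives every round has been tested at every scale at the top of the ballot, which leads to the upper bound. IRV learns almost nothing about the scales at the bottom, which leads to the lower bound.

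\subsection{Scope of the results}
McCune and Wilson \cite{MW} found that a Condorcet method avoids the Borda loser much better than IRV does. Theorem \ref{main} shows that such a comparison can reverse when all scoring rules count as measures of weakness. The theorem is asymptotic, and we make no claim about how large $m$ must be for the reversal to appear. Also, IC produces very close elections, so our results do not predict frequencies in real ones.

\section{Conclusion}\label{conclusion}

Under IC with many candidates and a large electorate, IRV elects a candidate who is last under some scoring rule polynomially less often than any summary rule. Its probability of doing so still decays much more slowly than $1/m$. In the utility model with enough voters, every candidate is last on some scale.

We have not determined the exact exponent for IRV, nor shown that it exists; we have only confined it between $0.2313$ and $0.3095$. Other natural questions are whether eliminations that use both ends of the ballot do better, and what happens with truncated ballots or in spatial models.

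\section*{Appendix 1: The upper bound for IRV}

We keep the notation from the proof of Theorem \ref{main}(2). Put
\[
k_0=\lceil\ell^{10}\rceil,\qquad n=\lfloor m/k_0^2\rfloor,\qquad I=\{j:\sqrt\ell<j\le n\}.
\]
Fix $0<\mu<\sqrt\pi/4$, and then fix $b\in(0,1)$ with $b\sqrt\pi/4>\mu$.

\smallskip\noindent\textbf{Step 1: The winner stays above a barrier.}
We claim that there is a constant $\lambda\ge1$ such that w.o.p.\ the winner $c$ satisfies
\begin{equation}\label{barrier}
M_{k,c}\ge\frac{b_k-o(1)}{\sqrt k}\quad(k_0\le k\le m),\qquad
b_k=\begin{cases}b,&k\le m/\lambda,\\-\ell^{1/4},&k>m/\lambda.\end{cases}
\end{equation}

Let $q(t)=\Prob(B(\tau)>b\sqrt\tau\text{ for }1\le\tau\le t)$. The stationary process $e^{-u/2}B(e^u)$ has generator $(f''-xf')/2$. When it is killed at level $1$, its ground state is $x^2-1$, with decay rate $1$. When it is killed at the lower level $b$, the rate is strictly smaller (see \cite{Breiman}). Hence $tq(t)\to\infty$. Maximizing $tq(t)$ over a long interval gives $\lambda$ with
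\[
\lambda q(\lambda)\ge1,\qquad tq(t)\le\lambda q(\lambda)\quad(1\le t\le\lambda).
\]

Let $\delta=\ell^{-4}$ and $k\ge k_0$. We first show that w.o.p.\ at most $2\delta k$ members of $S_k$ have $B_i(1/k)\le b_k/\sqrt k$. For $k>m/\lambda$ this holds even among all $m$ particles, by a Chernoff bound.

For $k\le m/\lambda$, start $\lfloor(1-\delta)k/q(\lambda)\rfloor\le(1-\delta)\lambda k$ independent \emph{reference} Brownian motions at $0$. Kill each at the first time $\tau\ge1/(\lambda k)$ at which it is at most $b\sqrt\tau$. For $k\le j\le m$, the number alive at time $1/j$ is binomial. By the choice of $\lambda$ its mean is at most $(1-\delta)j$, and for $j=k$ the mean is at least $(1-\delta)k-1$. Since $\delta^2k\ge\ell^2$, w.o.p.\ fewer than $j$ are alive at each time $1/j$, and at least $(1-2\delta)k$ are alive at time $1/k$.

Give each living reference particle its own partner among the surviving candidates, and let it copy that partner's increments. When IRV removes a partner, assign an unpartnered survivor instead. One is available at time $1/j$ if fewer than $j$ reference particles are alive. (Otherwise, let the particle continue independently.) The reference particles have the required law. A new partner is at least as high as the old one, so each reference particle stays at or below its partner. Hence w.o.p.\ at least $(1-2\delta)k$ members of $S_k$ are above $b/\sqrt k$, as asserted.

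W.o.p.\ no $B_i$ oscillates by more than $1/(\ell\sqrt k)$ on $[1/k,(1+5\delta)/k]$. At least $3\delta k$ candidates are removed in this interval, each lower than the winner at the time of removal. If $B_c(1/k)<(b_k-2/\ell)/\sqrt k$, all of them were below $b_k/\sqrt k$ at time $1/k$, a contradiction. Finally, $B_c(1/k)-M_{k,c}$ is the sum of the average increments. It is centered Gaussian with variance $\sum_{j\ge k}v_j/j\le k^{-2}$, so w.o.p.\ it is at most $\ell/k=o(k^{-1/2})$. This proves \eqref{barrier}.

\smallskip\noindent\textbf{Step 2: Two consequences for $\hat G_c$.}
Put $D(w)=\mu\sum_{j\in I}(w_j)_+/\sqrt j$. We claim that w.o.p.\ the winner satisfies
\begin{equation}\label{drift}
\ip w{\hat G_c}\ge D(w)-O(\ell^{1/4})|w|\qquad\text{for all }w\in K.
\end{equation}
We also claim that for a fixed order (without conditioning) and any $c\in S_{k_0}$,
\begin{equation}\label{var}
\operatorname{Var}\ip w{\hat G_c}\ge\frac12\sum_{j\in I}(w_j)_+^2-o(|w|^2)\qquad\text{uniformly in }w\in K.
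\end{equation}

Let $A_k(r)=\Prob(\mathrm{pos}(c)\le r\mid E_{k,c})$. It is nondecreasing in $k$ and in $r$, and $A_m(r)=1$. For $k<m$ it is the probability that at least two of $k+1$ random positions are at most $r$. By the Poisson approximation,
\begin{equation}\label{poisson}
A_k(r)\to A(y):=1-(1+y)e^{-y}\quad\text{if $r\in I$ and $kr/m\to y\in(0,\infty)$.}
\end{equation}
Such values of $k$ eventually lie in $[k_0,m/\lambda]$. Treating $r\le m/2$ and $r>m/2$ separately, \eqref{three} gives
\[
\gamma_k(e_1+\dots+e_r)=(1-r/m)A_k(r)+O\bigl(r(m-r)/m^2\bigr).
\]

For $w\in K$ and $r<m$ put $d_r=(w_r-w_{r+1})(1-r/m)\ge0$, and put $z_j=\sum_{r\ge j}d_r$. Since
\[
w=\sum_r(w_r-w_{r+1})\Bigl(e_1+\dots+e_r-\frac rm\mathbf 1\Bigr),
\]
we have $z_j\ge(w_j)_+$. Summation by parts gives $\sum_r(w_r-w_{r+1})r(m-r)/m^2=O(|w|/\sqrt m)$. So replacing $\gamma_k(w)$ by $\sum_rd_rA_k(r)$ in \eqref{reg} changes the standard deviation by $O(|w|/\sqrt{k_0})$. By \eqref{subg}, applied for each $r$ and $c$, it changes the value by $O(\ell|w|/\sqrt{k_0})$ w.o.p., simultaneously for all $w$. Both errors are $o(|w|)$.

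With the convention $A_{k_0-1}=0$,
\[
\sum_{k\ge k_0}A_k(r)\xi_{k,c}=\sum_{k\ge k_0}\bigl(A_k(r)-A_{k-1}(r)\bigr)M_{k,c}.
\]
The weights on the right form a probability distribution on $k$. Insert \eqref{barrier}. The terms with $k>m/\lambda$ contribute at least $-O(\ell^{1/4})/\sqrt m$. The other terms contribute at least $b-o(1)$ times the mean of $k^{-1/2}\mathbf 1\{k\le m/\lambda\}$. This mean is nondecreasing in $r$. For $r\in I$ it is at least $(\sqrt\pi/2-o(1))\sqrt{r/m}$, by \eqref{poisson} and $\int_0^\infty y^{-1/2}dA(y)=\sqrt\pi/2$. Since $\sum_{j\le r}j^{-1/2}\le2\sqrt r$, for every $r$ we get
\[
\sqrt{m-1}\sum_{k\ge k_0}A_k(r)\xi_{k,c}\ge\mu\sum_{j\in I,\,j\le r}j^{-1/2}-O(\ell^{1/4}).
\]
Multiply by $d_r$ and sum. As $z_j\ge(w_j)_+$ and $\sum_r d_r\le2|w|$, this proves \eqref{drift}.

Next, $\int_0^\infty A(y)^2y^{-2}dy=1/2$. So \eqref{poisson} and monotonicity in $r$ give, for all $r\le r'$,
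\[
m\sum_{k\ge k_0}v_kA_k(r)A_k(r')\ge\bigl(\tfrac12-o(1)\bigr)\,\#\{j\in I:j\le r\}.
\]
Hence $m\sum_{k\ge k_0}v_k\bigl(\sum_rd_rA_k(r)\bigr)^2\ge(\frac12-o(1))\sum_{j\in I}z_j^2$. Since $\xi_{k,c}$ has variance $v_k(1-1/k)$, this proves \eqref{var}.

\smallskip\noindent\textbf{Step 3: Reduction to an exponential moment.}
Take the vectors $w\in K$ with $|w|^2=\ell/2$. Shift each by the constant of least absolute value that makes $w_n\ge0\ge w_{m-n+1}$, and call the resulting set $\mathcal W$. If $w\in K$ has $w_n<0$, then $(m-n)|w_n|\le\sum_{j\le n}w_j\le\sqrt n\,|w|$, and similarly at the other end. So the added vector has length $O(\sqrt{n\ell/m})=o(1)$. The shift does not affect inner products with $R_c$ or $\hat G_c$, which lie in $H_m$. It changes the other terms of \eqref{drift} and \eqref{var} by $o(\ell)$. For $c\in S_{k_0}$ put
\[
Y_c=\sup_{w\in\mathcal W}\bigl(-\ip w{R_c}-D(w)-|w|^2\bigr).
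\]

Fix $\varepsilon\in(0,1)$. By Lemma \ref{level}, w.o.p.\ a weak winner $c$ has $-\ip w{G_c}\ge(1-\varepsilon)\ell$ for some $w\in\mathcal W$. Then \eqref{drift} gives $Y_c\ge(1/2-2\varepsilon)\ell$. The winner is one of the $k_0$ members of $S_{k_0}$, and conditioning on the order does not change the law of $R$. So, up to an error smaller than any power of $m$,
\begin{equation}\label{union}
\Prob(\text{the winner is weak})\le k_0\,m^{-1/2+2\varepsilon}\,\E e^{Y_c},
\end{equation}
where on the right the order and $c\in S_{k_0}$ are fixed.

The covariance of $G_c$ is at most the identity. Adding independent Gaussian noise to $-R_c-\hat G_c$ therefore produces a standard Gaussian vector $h\in\R^m$. By \eqref{var}, for each $w\in\mathcal W$,
\[
\E\bigl(e^{\ip wh}\mid R_c\bigr)\ge\exp\Bigl(-\ip w{R_c}+\frac14\sum_{j\in I}w_j^2-o(\ell)\Bigr).
\]
A supremum of expectations is at most the expectation of the supremum, so
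\begin{equation}\label{moment}
\E e^{Y_c}\le m^{o(1)}\,\E\exp\sup_{w\in\mathcal W}\Bigl(\ip wh-D(w)-|w|^2-\frac14\sum_{j\in I}w_j^2\Bigr).
\end{equation}

\smallskip\noindent\textbf{Step 4: Evaluating the moment.}
Split the coordinates into the last $n$, the set $I$, and the rest. Taking the supremum separately on each part bounds the expectation in \eqref{moment} by a product of three factors.

\emph{The last $n$ coordinates.} Here the supremum is at most a variable distributed as $\chi_{K_n^+}^2/4$. By (F1) and (F2) with $s=\sqrt2$, the factor is $O(m^{(\sqrt2-1)/2})$.

\emph{The set $I$.} Here the supremum is at most $\chi^2/5$, where $\chi$ is the length of the projection of $(h_j-\mu/\sqrt j)_{j\in I}$ onto $K^+_{|I|}$. As $\chi$ is $1$-Lipschitz in $h$, we have $\E e^{u\chi}\le e^{u\E\chi+u^2/2}$ for all real $u$. Averaging over $u=\sqrt{2/5}\,Z$ gives $\E e^{\chi^2/5}\le\sqrt{5/3}\,e^{(\E\chi)^2/3}$.

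Let $h^*$ be the projection of $(h_j)_{j\in I}$ onto $K^+_{|I|}$. Since $\ip wh\le\ip w{h^*}$ on this cone,
\[
\chi^2\le\sum_{j\in I}(h_j^*-\mu/\sqrt j)_+^2.
\]
The entries of $h^*$ are the positive parts of the slopes of the least concave majorant of the random walk with steps $h_j$. Extend this walk indefinitely. For $x>0$, the $i$th entry of $h^*$ exceeds $x/\sqrt i$ only if the walk with added drift $-x/\sqrt i$ attains its maximum at time $i$ or later. That event has probability at most $\Prob(\sup_{\tau\ge1}B(\tau)/\tau\ge x)=2\Phi(-x)$. As $i\to\infty$, its probability tends to the probability that $B(\tau)-x\tau$ attains its maximum after time $1$, which is $2\E(Z-x)_+^2$ \cite{Groeneboom}.

The indices $j\le\ell$ therefore contribute $O(\log\ell)$ to $\E\chi^2$. For $j>\ell$ we have $i/j\to1$, and dominated convergence gives
\[
j\,\E(h_j^*-\mu/\sqrt j)_+^2\le\int_\mu^\infty4(x-\mu)\,\E(Z-x)_+^2\,dx+o(1)=\tfrac13\E(Z-\mu)_+^4+o(1).
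\]
Summing over $j$, this factor is at most $m^{\E(Z-\mu)_+^4/9+o(1)}$.

\emph{The rest.} For any bounded set of vectors $x$, it is known \cite{Vitale} that
\[
\E\exp\sup_x\bigl(\ip xh-|x|^2/2\bigr)\le\exp\E\sup_x\ip xh.
\]
The coordinates $j\le\sqrt\ell$ contribute $O(\ell^{3/4})$ to the expected supremum. For the coordinates $n<j\le m-n$, monotonicity gives $|w_j|\le|w|/\sqrt{\min(j,m+1-j)}$. Divide them into $O(\log\ell)$ intervals on each of which $\min(j,m+1-j)$ varies by at most a factor of $2$. By summation by parts and Doob's inequality, each interval contributes $O(\sqrt\ell)$. So this factor is $m^{o(1)}$.

Substituting the three factors into \eqref{union}, the winner is weak with probability at most
\[
m^{-1/2+2\varepsilon+(\sqrt2-1)/2+\E(Z-\mu)_+^4/9+o(1)}.
\]
Letting $\varepsilon\to0$ and $\mu\to\sqrt\pi/4$ completes the proof. The value of $\kappa$ follows from $\E(Z-\mu)_+^4=(\mu^4+6\mu^2+3)\Phi(-\mu)-(\mu^3+5\mu)\Phi'(\mu)$, which is $0.5539\ldots$ at $\mu=\sqrt\pi/4$. \qed

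\section*{Appendix 2: Social utility calculations}

We prove Theorem \ref{utility}. Let $x_1<\dots<x_V$ be the utilities of a candidate $c$, and let $x_0=0$. Let $(q_j)_{j=0}^V$ be the greatest convex minorant of $(x_j)_{j=0}^V$. Put
\[
f_j=\frac1{V(q_j-q_{j-1})},\qquad\Lambda=\sum_{j=1}^V\log f_j.
\]
The function $f$ equal to $f_j$ on $(q_{j-1},q_j]$ and to $0$ above $q_V$ is a nonincreasing probability density, the Grenander estimator. It satisfies $f(x_j)=f_j$. With $\psi(y)=y-1-\log y\ge0$, the bound $\sum_j1/f_j\le V$ gives
\begin{equation}\label{psi}
0\le\sum_j\psi(1/f_j)\le\Lambda.
\end{equation}
Throughout, $\varepsilon\in(0,1)$ is fixed.

\smallskip\noindent\textbf{Step 1: $\Lambda$ satisfies the hypothesis of Lemma \ref{tails}.}
As in \cite{GP}, write $x_j=S_j/S_{V+1}$, where $S_j$ is a sum of $j$ independent standard exponentials. Let $\Lambda_0$ be the statistic computed from the values $S_j/S_V$. Let $\Lambda^*$ be the sum of $\psi$ over the $V$ increments of the convex minorant of $(S_j)_{j=0}^V$. Then
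\[
\Lambda=\Lambda_0+V\log(S_{V+1}/S_V),\qquad\Lambda^*=\Lambda_0+V\psi(S_V/V).
\]
In each sum the two terms are independent, and $V\log(S_{V+1}/S_V)$ is standard exponential. For $t=1-s^{-2}$, Stirling's formula gives
\[
\theta_r:=\E e^{tr\psi(S_r/r)}=\frac{e^{-tr}r^{tr}\,\Gamma((1-t)r)}{(1-t)^{(1-t)r}\,\Gamma(r)}\longrightarrow s\qquad(r\to\infty).
\]
So $\E e^{t\Lambda}$ and $\E e^{t\Lambda^*}$ agree up to a bounded factor.

By the Sparre Andersen--Spitzer theorem (see \cite{AP}), the lengths of the faces of the minorant are distributed as the cycle lengths of a uniform permutation of $V$ objects. Given the lengths $r$, and ignoring the order of the faces, their rises are independent copies of $S_r$. Thus $\E e^{t\Lambda^*}=\E\prod_{\text{cycles}}\theta_{\text{length}}$. For each $u>0$, $\E u^{\#\text{cycles}}$ is of order $V^{u-1}$. The number of cycles below any fixed length has exponential moments bounded in $V$. H\"older's inequality, used in both directions, now gives $\E e^{t\Lambda}=V^{s-1+o(1)}=m^{a(s-1)+o(1)}$.

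\smallskip\noindent\textbf{Step 2: If $\Lambda\ge(1+\varepsilon)\ell$, then $c$ is utility-weak with conditional probability at least $1-m^{-\varepsilon}$.}
Given the utilities of $c$, the product $\prod_vf(U_{vi})$ has mean $1$ for each $i\ne c$. So it reaches $e^\Lambda=\prod_vf(U_{vc})$ with probability at most $e^{-\Lambda}$. If no $i$ reaches this value, take $\varphi=-\log f$, with a large constant in place of $+\infty$.

\smallskip\noindent\textbf{Step 3: If $\Lambda\le(1-\varepsilon)\ell$, then w.o.p.\ $c$ is not utility-weak.}
Condition on the utilities of $c$. We find other candidates whose pooled utilities are stochastically smaller. Put
\[
k=\lceil\ell^{0.9}\rceil,\quad n=V-k,\quad\eta=\ell^{-1/4},\quad\sigma_j=\sqrt{\min(j,n-j)},\quad\delta_j=\sigma_j-\sigma_{j-1}.
\]
Then $|\delta_j|\le1$, $\sum_{j=1}^n\delta_j=0$ and $\sum_{j=1}^n\delta_j^2=O(\ell)$. By \eqref{psi} and monotonicity, $\log f_k\le1+\ell^{0.1}$. The inequality $y^2\le(2+y_+)\psi(e^{-y})$ then gives $\sum_{j>k}\log^2f_j=O(\ell^{1.1})$.

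Define a law $Q$ on $[0,1]^V$ as follows. Choose an ordered list of $k$ voters at random, and give the $j$th a uniform utility in $(q_{j-1},q_j]$. Each other voter independently picks $j\in\{1,\dots,n\}$ with probability $(1+\eta\delta_j)/n$, and receives a uniform utility in $(q_{k+j-1},q_{k+j}]$. The logarithm of the density of $Q$ is at most
\[
2k+\sum_{j\le k}\log f_j+\Xi,
\]
where $\Xi$ is the sum of $\log((1+\eta\delta_j)f_{k+j})$ over the $n$ picks. By Cauchy--Schwarz, $\E_Q\Xi\le\sum_{j>k}\log f_j+O(\ell^{0.8})$. Also $\operatorname{Var}_Q\Xi=O(\ell^{1.1})$. By Chebyshev's inequality, the density is at most $m^{1-\varepsilon/2}$ with $Q$-probability $1-O(\ell^{-0.9})$.

For $0<j<n$, write the number of utilities at most $q_{k+j}$ as $k+j+\sigma_jX_j$. Under $Q$, each $X_j$ has mean $\eta$ and variance at most $2$. By Bernstein's inequality, all $|X_j|\le\ell^2$ w.o.p. Let $Q'$ be $Q$ conditioned on this event and on the density bound. Its density is at most $2m^{1-\varepsilon/2}$, and Cauchy--Schwarz gives $\E_{Q'}X_j\ge\eta-O(\ell^{-0.45})\ge\eta/2$.

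Mark each other candidate independently, with probability equal to the density of $Q'$ at their utilities divided by $2m^{1-\varepsilon/2}$. W.o.p.\ at least $m^{\varepsilon/3}$ candidates are marked. Given the marked set, their utility vectors are independent with law $Q'$. By Hoeffding's inequality, w.o.p.\ every $X_j$ has a positive average over this set.

So for every $j\le V$, the marked candidates have on average at least $j$ utilities that are at most $q_j\le x_j$. (For $j\le k$ and $j=V$ this holds by construction.) Their pooled distribution is therefore stochastically smaller than that of $c$. For every nondecreasing $\varphi$, one of them has social utility at most that of $c$.

\smallskip\noindent\textbf{Step 4: If $a>2$, a given candidate fails to be utility-weak with probability at most $m^{-J(a)+o(1)}$.}
Let $F_i$ be the empirical distribution function of the utilities of candidate $i$. By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, there are independent Brownian bridges $B_i$ such that w.o.p.\ $|\sqrt V(F_i(u)-u)-B_i(u)|\le\Delta:=\ell^2/\sqrt V$ for all $i$ and $u$. Put $N=\lfloor V/\ell^5\rfloor$, which exceeds $m$ for large $m$. Let $\mathcal E$ be the event that some probability vector $(\pi_j)_{0<j<N}$ satisfies
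\[
\sum_j\pi_jB_1(j/N)>\sum_j\pi_jB_i(j/N)\qquad\text{for all }i\ne1.
\]
The increments of each bridge on this grid, multiplied by $\sqrt N$, form a standard Gaussian vector in $H_N$. So $\Prob(\mathcal E)$ is given by (F3), with $T=K_N$ and with $C$ as in the proof of Theorem \ref{count}. By (F2), $\nu_{K_N}$ is odd with probability $1/2$. Hence, for $s>1$,
\[
1-\Prob(\mathcal E)=2\Prob(\nu_{C^\circ}-\nu_{K_N}\in\{1,3,\dots\})\le2\,\E s^{\nu_{C^\circ}}\,\E s^{-\nu_{K_N}}.
\]

Let $t=1-s^{-2}$ and $x=\sqrt{2\ell}$. By (F1), $\E s^{\nu_{C^\circ}}=\E e^{td^2/2}$, where $d$ is the distance from a standard Gaussian vector $h\in\R^m$ to $C+\R\mathbf 1$. Lowering $h_1$ to at most $-x$ and raising the other coordinates to at least $-x$ shows that $d^2\le(h_1+x)^2+\sum_{i>1}(-x-h_i)_+^2$. Gaussian integration gives $\E s^{\nu_{C^\circ}}\le s\,m^{s^2-1}(1+s/m)^m$. Taking $s=(a/2)^{1/3}$,
\[
1-\Prob(\mathcal E)=O\bigl(m^{s^2-1}N^{1/s-1}\bigr)=m^{-J(a)+o(1)}.
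\]

Now lower $B_1$ by $2\Delta$ at all interior grid points. This translates its standard Gaussian vector by a vector of length $2\Delta\sqrt{2N}=o(1)$, so the resulting change of density is bounded in every $L^p$. By H\"older's inequality, $\mathcal E$ fails for the lowered bridge with probability at most $m^{-J(a)+o(1)}$. If it holds, and the approximation by bridges is valid, then candidate 1 is utility-weak with $\varphi(u)=-\sum_j\pi_j\mathbf 1\{u\le j/N\}$.

\smallskip\noindent\textbf{Step 5: Counting.}
The statistics $\Lambda$ of different candidates are independent, so the numbers of candidates covered by Steps 2 and 3 are binomial, with means given by Lemma \ref{tails}. Letting $\varepsilon\to0$, Step 2 gives the lower bound in (1) and Step 3 gives the lower bound in (2).

Both upper bounds are trivial for $a=2$. For $a<2$, Step 3 and Lemma \ref{tails} bound the expected number of utility-weak candidates by $m^{1-J(a)+o(1)}$. For $a>2$, Step 4 gives the same bound for the expected number who are not utility-weak. Markov's inequality completes (1) and (2). It also gives (3), because $J(a)>1$ for $a>27/4$. \qed

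\end{document}
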